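\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline\Phi}

\title{The Critical Utility for Robust Portfolio Optimization with Ornstein--Uhlenbeck Drift and GARCH Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U\u{g}urlu studied a logarithmic investor who faces an Ornstein--Uhlenbeck drift and a GARCH diffusion variance, both with uncertain parameters. We ask how much faster than the logarithm a utility can grow in this market before the robust value becomes infinite. Every positive power gives an infinite value at every horizon. The borderline is $\exp\{K(\log x)^{2/3}-B(\log x)^{1/3}\}$, and we compute $K$ and $B$ explicitly. The result follows from a two-term expansion of the worst-case probability of reaching a high wealth level. In particular, the value can be finite at a critical horizon and infinite immediately afterwards. We also show that, under an asymptotically worst prior, the best probability of reaching a high level exceeds that of the log-optimal portfolio by a factor converging to $\exp(8K^3/27)$.
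\end{abstract}

\noindent\emph{Mathematics Subject Classification:} 91G10; 60F10; 93E20\\
\emph{Keywords:} Robust Merton problem; well-posedness; Kelly portfolio; large deviations

\section{Introduction}

Since the work of Merton \cite{Mer}, portfolio choice in continuous time has mostly been posed as the maximization of expected utility. The general theory takes finiteness of the value as a hypothesis (see e.g.\ \cite{KS}). When the market price of risk is unbounded, this hypothesis can fail, and it restricts the preferences that a given model can accommodate.

The literature on this restriction deals mainly with power utility. Kim and Omberg \cite{KO} found that an Ornstein--Uhlenbeck (OU) market price of risk can make the value explode at a finite horizon. Korn and Kraft \cite{KK} gave further examples of infinite utility, \cite{Ang} treats cointegrated prices, and \cite{GKW} obtains sufficient conditions for finiteness under a hidden Gaussian drift. In the Gaussian models the criterion is the non-explosion of a Riccati equation. Under Knightian uncertainty, \cite{BP} characterizes well-posedness of a Merton problem with ambiguous mean and volatility, and \cite{Kn} studies long-run robust power utility in factor models.

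U\u{g}urlu \cite{U} proposed a robust model with two unbounded factors, an OU drift and a GARCH diffusion variance, and considered logarithmic utility only. We ask which other utilities this model admits. Its squared market price of risk is a squared Gaussian process multiplied by a stochastic logistic process, and the time integral of this product turns out to have a stretched exponential tail. The closest results we know concern tails of this type for time integrals of powers of a single diffusion \cite{NT,BBLZ}.

In contrast to the works on power utility, we consider all nondecreasing utilities and locate the boundary between finite and infinite value to two orders. The first order comes from a cubic oscillator in place of the Riccati equation. The second order, which a large deviation principle does not give, includes a boundary layer at the terminal time. It decides what happens at the critical horizon. We know of no earlier determination of this boundary, even to first order and without uncertainty.

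From \cite{U} we use only the model. Our reduction to a deterministic problem uses Talagrand's refinement of Gaussian integrability \cite{Tal} (see also \cite[Ch.~4]{Led}). The formula for the inverse variance is a standard exponential functional of Brownian motion \cite{MY}. The Neyman--Pearson bound on the probability of reaching a goal is familiar from \cite{Br,FL}.

Section 2 sets up the model and proves the tail expansion. Section 3 determines when the investment problem has a finite value. Section 4 concludes.

\section{Model Dynamics and Investor's Value Function}

\subsection{Framework}

Fix $T>0$. Let $(S,\mu,\nu)$ be the coordinate process on the space of continuous paths $[0,T]\to(0,\infty)\times\mathbb R\times(0,\infty)$ with a fixed starting point. Its filtration $(\F_t)$ is augmented whenever a measure has been chosen.

An integral without limits is over $[0,T]$, and $\|\cdot\|_p$ is the norm of $L^p[0,T]$. We write $\PP$ for planar Wiener measure and $\HH$ for its Cameron--Martin space, with $|h|^2=\|\dot h_1\|_2^2+\|\dot h_2\|_2^2$. The standard normal upper tail is $\bPhi$. Positive constants $c,C$ may change from line to line. They depend only on $T$ and the model data, never on the prior or on the parameters $\eps\in(0,1)$ and $R\ge1$ used below.

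\subsection{Model Dynamics}

The interest rate is a constant $r$. The stock, its drift and its variance satisfy
\begin{equation}\label{model}
\begin{aligned}
dS_t&=S_t(\mu_t\,dt+\sqrt{\nu_t}\,dW^S_t),\\
d\mu_t&=\theta^\mu_t(\eta^\mu_t-\mu_t)\,dt+\sigma\,dW^\mu_t,\\
d\nu_t&=\theta^\sigma_t(\eta^\sigma_t-\nu_t)\,dt+\xi\nu_t\,dW^\sigma_t .
\end{aligned}
\end{equation}
Here $\sigma,\xi>0$, and $(W^S,W^\mu,W^\sigma)$ is a standard three-dimensional $(\F_t)$-Brownian motion. Remark \ref{corr} treats correlation between the stock and the factors. We put $m=\mu-r$.

\subsection{Model Uncertainty}

The parameter $\gamma=(\theta^\mu,\eta^\mu,\theta^\sigma,\eta^\sigma)$ may be any progressively measurable process with values in
\[
\Gamma=[\theta^\mu_-,\theta^\mu_+]\times[\eta^\mu_-,\eta^\mu_+]\times[\theta^\sigma_-,\theta^\sigma_+]\times[\eta^\sigma_-,\eta^\sigma_+],\qquad \theta^\mu_-,\theta^\sigma_-,\eta^\sigma_->0 .
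\]
Any of the intervals may be a point. Remark \ref{det} treats deterministic piecewise constant parameters. We set
\[
\theta=\theta^\mu_+,\qquad k=\theta^\sigma_+,\qquad a=k\eta^\sigma_+,\qquad \kappa=k+\xi^2/2,\qquad y_0=a/\nu_0,
\]
and define three path maps:
\begin{gather*}
Ju(t)=\int_0^te^{-\theta(t-s)}u(s)\,ds,\qquad n[\eta](t)=m_0e^{-\theta t}+\theta J(\eta-r)(t),\\
Y[g](t)=\frac{y_0e^{\xi g(t)+\kappa t}}{1+y_0\int_0^te^{\xi g(s)+\kappa s}ds}.
\end{gather*}
If $g$ is absolutely continuous and $g(0)=0$, then $y=Y[g]$ solves the logistic equation
\begin{equation}\label{logistic}
\dot y=y(\xi\dot g+\kappa-y),\qquad y(0)=y_0 .
\end{equation}
We record some elementary estimates.

\begin{lemma}\label{apriori}
Let $g,\tilde g$ be continuous with $\|g-\tilde g\|_\infty\le\delta$, and let $w$ be absolutely continuous. Then $Y[g]\ge e^{-2\xi\delta}Y[\tilde g]$, $\int Y[g]\le C+\xi\|g\|_\infty$, and
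\[
\Big|\int w\,(Y[g]-Y[\tilde g])\Big|\le\xi\delta\,\big(|w(T)|+\|\dot w\|_1\big).
\]
\end{lemma}

\begin{proof}
The first bound is immediate. The second follows from $\int_0^tY[g]=\log(1+y_0\int_0^te^{\xi g(s)+\kappa s}ds)$. This primitive changes by at most $\xi\delta$ when $g$ is replaced by $\tilde g$, so integration by parts gives the third.
\end{proof}

\subsection{Alternative Models}

Let $\Q$ be the set of laws under which \eqref{model} holds for some such $\gamma$. We single out the prior $Q^*$ with $(\theta^\mu,\theta^\sigma,\eta^\sigma)=(\theta,k,\eta^\sigma_+)$ and with $\eta^\mu_t$ the point of $[\eta^\mu_-,\eta^\mu_+]$ nearest to $2r-\mu_t$.

Put $W=(W^1,W^2)=(W^\mu,-W^\sigma)$, and let $\G$ be the $\sigma$-field generated by $W$. Under $Q^*$ the factor equations have Lipschitz coefficients. Hence $(\mu,\nu)$ is $\G$-measurable, and $a/\nu=Y[W^2]$.

Two facts hold under every $Q\in\Q$. First, $W^S$ is a Brownian motion for $(\F_t\vee\G)$. This is because $\F_t$, the future increments of $W$, and those of $W^S$ are mutually independent. Second, if $h\in\HH$ and $\|W-h\|_\infty\le\eps$, then variation of constants and integration by parts give
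\begin{equation}\label{mrep}
\Big\|m-\sigma J\dot h_1-n[\eta^\mu]-J\big((\theta-\theta^\mu)(\mu-\eta^\mu)\big)\Big\|_\infty\le2\sigma\eps .
\end{equation}

\subsection{Financial Scenario}

A strategy is a progressively measurable fraction $\pi$ of wealth held in the stock, with $\int\pi^2<\infty$ almost surely under every prior. Its wealth is $X^\pi_t=x_0\exp(rt+L^\pi_t)$, where $x_0>0$ and
\[
L^\pi_t=\int_0^t\big(\pi_sm_s-\tfrac12\pi_s^2\nu_s\big)ds+\int_0^t\pi_s\sqrt{\nu_s}\,dW^S_s .
\]
The log-optimal, or Kelly, strategy $\pi^*=m/\nu$ is the same under all priors. We write $X^*,L^*$ for its processes. Then
\[
L^*_t=I_t+M_t,\qquad I_t=\int_0^t\frac{m_s^2}{2\nu_s}ds,\qquad M_t=\int_0^t\frac{m_s}{\sqrt{\nu_s}}\,dW^S_s,\qquad\langle M\rangle=2I .
\]
For every $\pi$, the process $e^{L^\pi-L^*}$ is the stochastic exponential of $\int_0^\cdot(\pi-\pi^*)\sqrt\nu\,dW^S$. It is therefore a supermartingale, also for $(\F_t\vee\G)$. All our lower bounds use constant multiples of $\pi^*$, so the results also hold for any smaller class of strategies containing these.

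\subsection{Investor's Problem}

For a nondecreasing utility $U$, the robust value is
\[
V(T)=\sup_\pi\inf_{Q\in\Q}\E^Q[U(X^\pi_T)].
\]
An expectation is taken to be $-\infty$ if the negative part is not integrable. Whether $V(T)$ is finite depends on the upper tail of wealth, which we now determine.

Let $\alpha>0$ be the unique solution of
\begin{equation}\label{alpha}
T=\int_{-\theta}^\infty\frac{dq}{D(q)},\qquad D(q)=\sqrt{(q^2-\theta^2)^2+\alpha^2}.
\end{equation}
It exists because the integral decreases continuously and strictly from $\infty$ to $0$ as $\alpha$ increases. Define a number $N$ and a function $f\ge0$ on $[0,T]$ by
\begin{equation}\label{Nf}
\begin{gathered}
N=\int_{-\theta}^\infty\frac{(D(q)-q^2+\theta^2)^2}{D(q)}\,dq,\\
Nf(t)^2=D(q)-q^2+\theta^2\quad\text{at}\quad t=\int_q^\infty\frac{ds}{D(s)}.
\end{gathered}
\end{equation}
Finally, put
\begin{align}
\Lambda&=\max\Big\{\int f^3n[\eta^\mu_-],\ -\int f^3n[\eta^\mu_+]\Big\},\qquad K=\frac32\Big(\frac{a^2N}{\xi^2\sigma^4}\Big)^{1/3},\label{K}\\
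B&=\frac{4K^2}{9a}\Big(a+\sqrt{2N}\,\xi\sigma\Lambda+\sigma^2\kappa\int f^2-\sigma^2f(T)^2\log2\Big).\label{B}
\end{align}

\begin{theorem}\label{main}
As $x\to\infty$, each of the quantities
\[
\inf_{Q\in\Q}Q(\log X^*_T>x)\qquad\text{and}\qquad\sup_\pi Q^*(\log X^\pi_T>x)
\]
equals $\exp\{-Kx^{2/3}+Bx^{1/3}+o(x^{1/3})\}$. Moreover,
\begin{equation}\label{ratio}
\lim_{x\to\infty}\frac{\sup_\pi Q^*(\log X^\pi_T>x)}{Q^*(\log X^*_T>x)}=\exp\Big(\frac{8K^3}{27}\Big).
\end{equation}
\end{theorem}

The sup-inf and the inf-sup of $Q(\log X^\pi_T>x)$ lie between these two quantities, so they have the same expansion. The proof relies on the Gaussian isoperimetric inequality in the following form.

\begin{theorem}[Borell \cite{Bor}]\label{borell}
Let $G$ be a centered Gaussian vector in a separable Banach space, and let $\mathcal K$ be the unit ball of its Cameron--Martin space. If $A$ is closed and $\Pr(G\in A)\ge1/2$, then $\Pr(G\notin A+s\mathcal K)\le\bPhi(s)$ for all $s\ge0$.
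\end{theorem}

Both parts of the next lemma are known. Part (a) is Talagrand's argument \cite{Tal}.

\begin{lemma}\label{gauss}
Fix $\eps>0$.

(a) The probability that no $h\in\HH$ satisfies $|h|\le R$ and $\|W-h\|_\infty\le\eps$ is at most $\exp\{-R^2/2+O_\eps(\log R)\}$ as $R\to\infty$.

(b) For every $h\in\HH$, we have $\PP(\|W-h\|_\infty\le\eps)\ge e^{-|h|^2/2}\,\PP(\|W\|_\infty\le\eps)$.
\end{lemma}

\begin{proof}
Write $W=W'+W''$, where $W'$ interpolates $W$ linearly on $j$ equal intervals. Choose $j$ so that $\PP(\|W''\|_\infty\le\eps)\ge1/2$. The two parts are independent, and their Cameron--Martin spaces are orthogonal subspaces of $\HH$.

Let $h''$ have least norm among the elements of the second subspace that lie within uniform distance $\eps$ of $W''$. Theorem \ref{borell} shows that $h''$ exists almost surely and that $\PP(|h''|>s)\le\bPhi(s)$. For $h=W'+h''$, the variable $|h|^2=|W'|^2+|h''|^2$ is thus stochastically dominated by $\chi^2_{2j+1}$. This proves (a). Part (b) follows from the Cameron--Martin formula and the symmetry of the ball.
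\end{proof}

We next identify $f$ as the cheapest shape for a large excursion of the drift.

\begin{lemma}\label{profile}
The maximum of $\|Ju\|_4^4$ over $\|u\|_2\le1$ is $1/N$. It is attained only at $\pm u_*$, where $u_*\ge0$ and $Ju_*=f$. The function $f$ is smooth and satisfies $ct\le f(t)\le Ct$.
\end{lemma}

\begin{proof}
The operator $J:L^2\to C[0,T]$ is compact, so a maximizer $u$ exists, and $\|u\|_2=1$. If $u$ took both signs, we would have $|Ju|\le J|u|$ with strict inequality near $T$. So we may assume $u\ge0$. For the moment, let $f$ denote $Ju$ and let $1/N$ denote the maximum.

The Lagrange condition is $u(t)=N\int_t^Te^{-\theta(s-t)}f(s)^3ds$. Thus $u>0$ on $[0,T)$ and $u(T)=0$. Since $u=\dot f+\theta f$, we obtain
\[
-\ddot f+\theta^2f=Nf^3,\qquad f(0)=0,\qquad\dot f(0)>0,\qquad\dot f(T)=-\theta f(T),
\]
with $f>0$ on $(0,T]$. This gives the smoothness and the bounds, and also the first integral $\dot f^2-\theta^2f^2+Nf^4/2=\dot f(0)^2$.

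Put $q=\dot f/f$ and $\alpha^2=2N\dot f(0)^2$. Then
\[
q^2-\theta^2=\frac{\dot f(0)^2}{f^2}-\frac{Nf^2}2,\qquad-\dot q=\frac{\dot f(0)^2}{f^2}+\frac{Nf^2}2=D(q).
\]
As $q$ decreases from $+\infty$ to $-\theta$, we get \eqref{alpha}. Subtracting the two identities and using $N=\int(Nf^2)^2$, we get \eqref{Nf}. These formulas determine $f$, and hence $u$.
\end{proof}

The following inequality for the logistic equation is the key step.

\begin{lemma}\label{key}
Let $R\to\infty$. For each $R$, let $p,g$ be absolutely continuous with $|p(0)|\le C$, $\|\dot p\|_2\le CR$, $g(0)=0$ and $\dot g\in L^2$. Let $s=s_R$ be such that $sR$ stays in a compact subset of $(0,\infty)$. Then
\[
\int p^2Y[g]\le\frac{\xi^2}{2s}\int\dot g^2+\frac s2\int p^4+\kappa\int p^2-p(T)^2\log2+o(R^2).
\]
\end{lemma}

\begin{proof}
Choose a smooth $\zeta:(0,\infty)\to[0,1]$ with compact support and $\zeta=1$ on $[1/8,2]$. Let
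\[
H(q)=\int_1^q\zeta(t)(1-1/t)\,dt .
\]
Then $0\le H\le C$ and $|H(q)-qH'(q)|\le C|q-1|$. We also have
\begin{equation}\label{log2}
q+H(q)\ge\log2\qquad(q>0).
\end{equation}
Indeed, on $[1/8,2]$ the left side is $2q-1-\log q$, which is smallest at $q=1/2$. For $q<1/8$ we have $H(q)\ge\log8-7/8>\log2$. The case $q>2$ is clear.

Fix $b\in(0,1)$ and put
\[
y=Y[g],\qquad\delta=R^{1/3},\qquad w=sp^2+\delta,\qquad z=y-w,\qquad\phi=y+bwH(y/w).
\]
Let $P=y\,\partial_y\phi=y+b\zeta(y/w)z$, and note that $|\partial_w\phi|\le C|z|/w$. By \eqref{logistic},
\begin{align*}
\dot\phi&=P(\xi\dot g+\kappa-y)+\dot w\,\partial_w\phi\\
&\le\tfrac12\xi^2\dot g^2+\tfrac12(P-y)^2-\tfrac12y^2+\kappa(w+2|z|)+C|z||\dot w|/w .
\end{align*}
Now $(P-y)^2\le b^2z^2$ and $y^2=(z+\delta)^2+2sp^2y-s^2p^4$. Therefore
\begin{align*}
\dot\phi+sp^2y-\tfrac12\xi^2\dot g^2-\tfrac12s^2p^4-\kappa sp^2
&\le\kappa\delta-\tfrac12(1-b^2)z^2+C|z|\big(\delta+|\dot w|/w\big)\\
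&\le\frac C{1-b}\big(\delta^2+\dot w^2/w^2\big).
\end{align*}
Since $w^2\ge4sp^2\delta$, we have $\dot w^2/w^2\le s\dot p^2/\delta$. So the right side has integral $O(R^{2/3})/(1-b)$.

At the endpoints, $\phi(0)=O(R^{1/3})$, while $\phi(T)\ge b\,s\,p(T)^2\log2$ by \eqref{log2}. Integrating and dividing by $s$ gives the claim with the error $O(R^{5/3})/(1-b)+C(1-b)R^2$. Let $R\to\infty$ and then $b\uparrow1$.
\end{proof}

To match this bound we need a control with a terminal layer of width $1/R$. Let $\omega=\xi\sqrt{N/3}\,f^2$ and $\omega_T=\omega(T)$. Define $h=h^R\in\HH$ by
\begin{equation}\label{control}
\dot h_1=\sqrt{2/3}\,R\,u_*,\qquad\xi\dot h_2(t)=R\,\omega(t)\tanh\big(R\omega_T(T-t)/2\big).
\end{equation}

\begin{lemma}\label{layer}
The function $y=Y[h_2]$ satisfies $ct^3\le y(t)/R\le C$. As $R\to\infty$, we have $y/R\to\omega$ on $(0,T)$, $|h|=R-\omega_T/\xi^2+o(1)$, and
\[
\int f^2y=\frac{\xi R}{\sqrt{3N}}+\kappa\int f^2-(1+\log2)f(T)^2+o(1).
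\]
\end{lemma}

\begin{proof}
We have $\int\omega^2=\xi^2/3$ and $\int f^2\omega=\xi/\sqrt{3N}$. Substitute $t=T-\tau/R$, and use $\int_0^\infty(1-\tanh^2)=1$ and $\int_0^\infty(1-\tanh)=\log2$. This gives $|h|^2=R^2-2R\omega_T/\xi^2+o(R)$ and
\begin{equation}\label{gain}
\int f^2\xi\dot h_2=\frac{\xi R}{\sqrt{3N}}-2f(T)^2\log2+o(1).
\end{equation}

The bound $y\le CR$ follows from \eqref{logistic}. With $Z_t=\xi h_2(t)+\kappa t$, we have
\[
\frac R{y(t)}=\frac{Re^{-Z_t}}{y_0}+\int_0^{Rt}e^{-(Z_t-Z_{t-\tau/R})}d\tau .
\]
Since $\omega(s)\ge cs^2$ and $\int|R\omega-\xi\dot h_2|\le C$, we have $Z_t-Z_{t-\tau/R}\ge ct^2\tau-C$. Hence $R/y(t)\le C/t^3$, and dominated convergence applies to the last integral. For $0<t<T$ the increment of $Z$ tends to $\omega(t)\tau$, so $y(t)/R\to\omega(t)$. For $t=T$ it tends to $2\log\cosh(\omega_T\tau/2)$, so $y(T)/R\to\omega_T/2$.

As $|\log(y/R)|\le C(1+|\log t|)$, integration by parts now gives
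\[
\int f^2\,\frac{\dot y}y\ \longrightarrow\ f(T)^2\log\frac{\omega_T}2-\int2f\dot f\log\omega=(1-\log2)f(T)^2 .
\]
Combine this with \eqref{gain} and $y=\xi\dot h_2+\kappa-\dot y/y$.
\end{proof}

We can now compute the tail of $I_T$. Put $B_0=B-4K^2/9$.

\begin{lemma}\label{tailI}
As $z\to\infty$,
\begin{equation}\label{Itail}
\log Q^*(I_T>z)=-Kz^{2/3}+(B_0+o(1))z^{1/3}.
\end{equation}
Furthermore, there are Borel sets of paths $E_z$ such that $\log\PP(W\in E_z)$ has the same expansion and, under every $Q\in\Q$, $I_T>z$ almost surely on $\{W\in E_z\}$.
\end{lemma}

\begin{proof}
Let
\[
c_3=\frac{\xi\sigma^2}{3a\sqrt{3N}},\qquad c_2=\frac1{3a}\Big(\sqrt{2N}\,\xi\sigma\Lambda+\sigma^2\kappa\int f^2-\sigma^2f(T)^2\log2\Big).
\]
Then $K=\frac12c_3^{-2/3}$ and $B_0=\frac43K^2c_2$. For each fixed real $j$,
\begin{equation}\label{invert}
z=c_3R^3+jR^2\quad\Longrightarrow\quad R^2/2=Kz^{2/3}-\tfrac43K^2j\,z^{1/3}+O(1).
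\end{equation}
It suffices to bound $Q^*(I_T>z)$ from above and $\PP(W\in E_z)$ from below.

\medskip\noindent\emph{Upper bound.}
Work under $Q^*$ and fix $\eps$. Suppose that $\|W-h\|_\infty\le\eps$ for some $h$ with $|h|\le R$. Put $p=\sigma J\dot h_1+n[\eta^\mu]$. By \eqref{mrep} and Lemma \ref{apriori},
\[
2aI_T=\int m^2Y[W^2]\le\int p^2Y[h_2]+C\eps R^2 .
\]
We claim that, uniformly over such paths,
\begin{equation}\label{claim}
\int p^2Y[h_2]\le2a(c_3R^3+c_2R^2)+o(R^2).
\end{equation}
The upper bound then follows from Lemma \ref{gauss}(a) and \eqref{invert}, on letting $\eps\downarrow0$.

It is enough to prove \eqref{claim} along sequences for which $\dot h_1/R\rightharpoonup u$ in $L^2$ and $\|\dot h_2\|_2/R\to v$. Then $\|u\|_2^2+v^2\le1$, and $p/R\to\sigma Ju$ uniformly. Apply Lemma \ref{key} with $s=s_0/R$, and take the infimum over $s_0>0$. With Lemma \ref{profile}, this yields
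\[
\limsup R^{-3}\int p^2Y[h_2]\le\xi\sigma^2v\|Ju\|_4^2\le\xi\sigma^2N^{-1/2}v(1-v^2)\le2ac_3 .
\]
If one of the last two inequalities is strict, \eqref{claim} holds. Otherwise $v=1/\sqrt3$ and $u=\pm\sqrt{2/3}\,u_*$.

In that case $m_t\to\pm\infty$ for every $t>0$. By the definition of $Q^*$, it follows that $n[\eta^\mu]\to n[\eta^\mu_\mp]$ uniformly. Expanding the $L^4$ norm, we get
\begin{align*}
\|p\|_4^2&=\sigma^2\|J\dot h_1\|_4^2\pm2\sigma\sqrt{2N/3}\,R\int f^3n[\eta^\mu_\mp]+o(R)\\
&\le\sigma^2N^{-1/2}\|\dot h_1\|_2^2+2\sigma\sqrt{2N/3}\,\Lambda R+o(R).
\end{align*}
Apply Lemma \ref{key} again, now with $s=\xi\|\dot h_2\|_2/\|p\|_4^2$. It gives
\[
\int p^2Y[h_2]\le\xi\|\dot h_2\|_2\|p\|_4^2+\tfrac23\sigma^2R^2\Big(\kappa\int f^2-f(T)^2\log2\Big)+o(R^2).
\]
Since $\|\dot h_2\|_2\|\dot h_1\|_2^2\le2R^3/(3\sqrt3)$, the last two displays prove \eqref{claim}.

\medskip\noindent\emph{Lower bound.}
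We may assume $\Lambda=\int f^3n[\eta^\mu_-]$. Otherwise we change the signs of $\mu,r,\eta^\mu$ and $W^1$, which leaves $I_T$ unchanged. Take $h$ from \eqref{control}, and put $F=\sigma J\dot h_1=\sigma\sqrt{2/3}\,Rf$. We work under an arbitrary $Q\in\Q$ on the event $\|W-h\|_\infty\le\eps$. All estimates are uniform in $Q$ and in the path, and $R$ is large depending on $\eps$.

Solve the equation for $\mu$ with the integrating factor $\exp\int_0^t\theta^\mu_s\,ds$. Since $\dot h_1\ge0$ and $\theta^\mu\le\theta$, this gives $\mu\ge F-C$. Thus $(\theta-\theta^\mu)(\mu-\eta^\mu)\ge-\theta(C-F)^+$, and this lower bound tends to zero in $L^1$. By \eqref{mrep}, $m\ge F+n[\eta^\mu_-]-C\eps$. Hence
\begin{equation}\label{mlow}
m^2\ge F^2+2F(m-F)\ge F^2+2Fn[\eta^\mu_-]-C\eps R .
\end{equation}

The drift of $\nu$ is at most $a-k\nu1_{\{\nu\le\eta^\sigma_+\}}$. Variation of constants therefore gives
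\[
a/\nu\ge Y[g],\qquad g(t)=W^2_t-\frac k\xi\int_0^t1_{\{\nu_s>\eta^\sigma_+\}}ds .
\]
As $\|g-h_2\|_\infty\le C$, Lemmas \ref{apriori} and \ref{layer} show that $a/\nu_t\ge cRt^3$. So $\nu_t>\eta^\sigma_+$ only for $t\le CR^{-1/3}$, and in fact $\|g-h_2\|_\infty\le2\eps$.

We now use \eqref{mlow}, then Lemma \ref{apriori}, and then Lemma \ref{layer}:
\begin{align*}
I_T&\ge\frac1{2a}\int\big(F^2+2Fn[\eta^\mu_-]\big)Y[h_2]-C\eps R^2\\
&\ge c_3R^3+\Big(c_2-\frac{\sigma^2f(T)^2}{3a}-C\eps\Big)R^2 .
\end{align*}
Recall that $|h|=R-\omega_T/\xi^2+o(1)$, and note that $3c_3\omega_T/\xi^2=\sigma^2f(T)^2/(3a)$. Consequently
\[
I_T>c_3|h|^3+(c_2-C\eps)|h|^2 .
\]
For large $z$, continuity lets us choose $R$ so that the right side equals $z$. By Lemma \ref{gauss}(b) and \eqref{invert}, our event has probability at least $\exp\{-Kz^{2/3}+(B_0-C\eps)z^{1/3}\}$. Letting $\eps\downarrow0$ slowly enough as $z\to\infty$ defines $E_z$.
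\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A constant shift of $x$ does not affect the statements, so we may replace $\log X^\pi_T$ by $L^\pi_T$.

\medskip\noindent\emph{Step 1: the lower bound for all priors.}
Let $z=x-\frac43Kx^{2/3}$, and condition any $Q\in\Q$ on the event $\{W\in E_z\}\in\G$. Under the conditioned measure $W^S$ is still a Brownian motion, and $\tau=\inf\{t:I_t=z\}$ is less than $T$. Since $\langle M\rangle_\tau=2z$, the variable $L^*_\tau$ is normal with mean $z$ and variance $2z$. Since $e^{-L^*}$ is a supermartingale, $L^*_T\ge L^*_\tau-\log2$ with probability at least $1/2$ given $\F_\tau$. Therefore
\begin{align*}
Q(L^*_T>x)&\ge\tfrac12\,\PP(W\in E_z)\,\bPhi\Big(\frac{x-z+\log2}{\sqrt{2z}}\Big)\\
&=\exp\big\{-Kx^{2/3}+\big(B_0+\tfrac89K^2-\tfrac49K^2+o(1)\big)x^{1/3}\big\}.
\end{align*}
This is the required bound, and it does not depend on $Q$.

\medskip\noindent\emph{Step 2: conditional probabilities under $Q^*$.}
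Put $\Sigma=\sqrt{2I_T}>0$ and $\Delta=\sqrt{2x}-\Sigma$. These are $\G$-measurable, and $M_T/\Sigma$ is standard normal given $\G$. For a constant $\lambda>0$ we have $L^{\lambda\pi^*}_T=\lambda M_T+(\lambda-\lambda^2/2)\Sigma^2$. Hence
\begin{equation}\label{lam}
Q^*(L^{\lambda\pi^*}_T>x\mid\G)=\bPhi(\Delta+j_\lambda),\qquad j_\lambda=\frac{(\sqrt{2x}-\lambda\Sigma)^2}{2\lambda\Sigma}.
\end{equation}

Define $\delta_x$ by $\bPhi(\sqrt{2x}-\delta_x)=e^{-x}$, so that $0\le\delta_x=O(x^{-1/2}\log x)$. For any $\pi$, the supermartingale property gives $\E[e^{-L^*_T}1_{\{L^\pi_T>x\}}\mid\G]\le e^{-x}$. The same expectation equals $e^{-x}$ for the event $\{M_T/\Sigma>\Delta-\delta_x\}$. Given $\G$, that event is an upper level set of $L^*_T$. The Neyman--Pearson lemma thus yields
\begin{equation}\label{NP}
Q^*(L^\pi_T>x\mid\G)\le\bPhi(\Delta-\delta_x).
\end{equation}
Let $\Psi(x)$ be the expectation of the right side.

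\medskip\noindent\emph{Step 3: the upper bound.}
Put $\rho=x^{-1/6}\Delta$ and $t_*=2\sqrt2K/3$. For fixed $t\ge0$, \eqref{Itail} gives
\[
Q^*(\rho<t)=\exp\{-Kx^{2/3}+(B_0+t_*t+o(1))x^{1/3}\},
\]
while $\bPhi(tx^{1/6}-\delta_x)=\exp\{-(t^2/2+o(1))x^{1/3}\}$. For large $x$ and all $t\ge1$, we also have
\[
Q^*(\rho<t)\le e^{-Kx^{2/3}+(C+t_*t)x^{1/3}},\qquad\bPhi(tx^{1/6}-\delta_x)\le e^{-t^2x^{1/3}/4}.
\]
The first of these bounds follows from \eqref{Itail} and $(1-s)^{4/3}\ge1-4s/3$ when $t\le\sqrt2x^{1/3}$. It is trivial for larger $t$.

Split the range of $\rho$ into $(-\infty,0)$, short intervals covering $[0,t_0]$, and unit intervals beyond a large $t_0$. The function $t_*t-t^2/2$ has its unique maximum $4K^2/9$ at $t_*$. It follows that
\[
\Psi(x)=\exp\{-Kx^{2/3}+(B+o(1))x^{1/3}\},
\]
where the lower estimate comes from the event $\{\rho<t_*\}$. It also follows that $\{|\rho-t_*|>\eps\}$ contributes $o(\Psi(x))$ to $\Psi(x)$ for every $\eps>0$. Together with \eqref{NP} and Step 1, this proves both expansions.

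\medskip\noindent\emph{Step 4: the ratio.}
By \eqref{NP} and Step 3, we may restrict the expectation of \eqref{lam} to $\{|\rho-t_*|\le\eps\}$, with $\eps<t_*$, at a cost of $o(\Psi(x))$. On this event $\Sigma\sim\sqrt{2x}$. For $j=O(x^{-1/6})$, Mills' ratio gives, uniformly on the event,
\[
\bPhi(\Delta+j)/\bPhi(\Delta-\delta_x)=e^{-\Delta j+o(1)}.
\]

For $\lambda=1$ we have $\Delta j_\lambda=\rho^3/(2\sqrt2)+o(1)$. Letting $\eps\downarrow0$, we get
\[
Q^*(L^*_T>x)/\Psi(x)\to e^{-t_*^3/(2\sqrt2)}=e^{-8K^3/27}.
\]
For $\lambda=\sqrt{2x}/(\sqrt{2x}-t_*x^{1/6})$ we have $\Delta j_\lambda=\rho(\rho-t_*)^2/(2\sqrt2)+o(1)$. Hence $Q^*(L^{\lambda\pi^*}_T>x)/\Psi(x)\to1$. By \eqref{NP} no strategy exceeds $\Psi(x)$, so \eqref{ratio} follows.
\end{proof}

\section{Finiteness of the Value of the Investment Problem}

Let $U:(0,\infty)\to\mathbb R$ be nondecreasing, with $U(x)/(1+1/x)$ bounded below. This condition only serves to control losses, and it holds for the logarithm and for positive powers. Concavity is not needed. Define
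\[
\beta(U)=\limsup_{x\to\infty}\frac{\log\max\{U(e^x),1\}-Kx^{2/3}}{x^{1/3}}\in[-\infty,\infty].
\]

\begin{theorem}\label{util}
(a) If $\beta(U)+B<0$, then $V(T)\le\sup_\pi\E^{Q^*}[U(X^\pi_T)]<\infty$.

(b) If $\beta(U)+B>0$, then $\E^Q[U(X^*_T)]=\infty$ for every $Q\in\Q$. In particular, $V(T)=\infty$.

(c) In all cases, $\sup_\pi\E^{Q^*}[U(X^\pi_T)]<\infty$ if and only if $\E^{Q^*}[U(X^*_T)]<\infty$. When $\Gamma$ is a point, this is a necessary and sufficient condition for $V(T)<\infty$.
\end{theorem}

\begin{proof}
For (a), we have
\[
\E^{Q^*}[U^+(X^\pi_T)]\le U^+(1)+\sum_{j\ge0}U^+(e^{j+1})\,Q^*(\log X^\pi_T>j).
\]
By Theorem \ref{main}, there is $\delta>0$ such that the terms are eventually at most $e^{-\delta j^{1/3}}$, uniformly in $\pi$.

Since $\E^Q[e^{-L^*_T}]\le1$, the negative part of $U(X^*_T)$ is integrable under every prior. For (b), the positive part has expectation at least $U^+(e^x)Q(\log X^*_T>x)$. This is unbounded in $x$ by Theorem \ref{main}.

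For (c), \eqref{ratio} implies that $Q^*(X^\pi_T>y)\le CQ^*(X^*_T>y)$ for all $y>0$ and all $\pi$. Integrating over the level sets of $U^+$ gives $\E^{Q^*}[U^+(X^\pi_T)]\le C\,\E^{Q^*}[U^+(X^*_T)]$.
\end{proof}

We now vary the horizon. The integrand defining $N$ in \eqref{Nf} has derivative $1-(q^2-\theta^2)^2/D^2>0$ with respect to $D$. So $N$ is continuous and strictly increasing in $\alpha$. By monotone convergence, it tends to $\infty$ as $\alpha\to\infty$, and to $\int_{-\theta}^\theta4(\theta^2-q^2)\,dq=16\theta^3/3$ as $\alpha\downarrow0$. Hence $K=K(T)$ decreases continuously and strictly from $+\infty$ to
\[
K_\infty=\theta\Big(\frac{18a^2}{\xi^2\sigma^4}\Big)^{1/3}>0 .
\]
For $\ell>0$, let $U_\ell$ be a utility as above that equals $\exp\{\ell(\log x)^{2/3}\}$ for large $x$. It can be chosen smooth and strictly concave.

\begin{corollary}\label{horizon}
\begin{enumerate}
\item If $U(x)=x^p/p$ with $0<p<1$, then $V(T)=\infty$ for every $T>0$, however large $\Gamma$ is.
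\item If $U=U_\ell$ with $\ell\le K_\infty$, then $V(T)<\infty$ for every $T$.
\item If $U=U_\ell$ with $\ell>K_\infty$, let $T^*$ solve $K(T^*)=\ell$. Then $V(T)<\infty$ for $T<T^*$, and $V(T)=\infty$ for $T>T^*$.
\item In case 3, $V(T^*)$ is finite if $B(T^*)<0$ and infinite if $B(T^*)>0$. This decides all but at most two values of the initial drift $\mu_0$. The first alternative holds on a bounded open interval of values of $\mu_0$, which is nonempty when $\eta^\mu_+-\eta^\mu_-$ is large enough.
\end{enumerate}
\end{corollary}

\begin{proof}
For a positive power, $\beta(U)=\infty$. For $U_\ell$, the number $\beta$ is $-\infty$, $0$ or $+\infty$ according as $\ell$ is less than, equal to or greater than $K(T)$. Theorem \ref{util} then gives everything except the dependence on $\mu_0$.

For that, let $\bar\eta$ be the midpoint of $[\eta^\mu_-,\eta^\mu_+]$. Then
\[
\Lambda=\Big|\int f^3n[\bar\eta]\Big|-\frac{\eta^\mu_+-\eta^\mu_-}2\int f(t)^3(1-e^{-\theta t})\,dt .
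\]
The expression inside the absolute value is affine in $\mu_0$ with positive slope. Neither $T^*$ nor the other quantities in \eqref{B} depend on $\mu_0$ or $\eta^\mu_\pm$.
\end{proof}

\begin{remark}\label{det}
Suppose that only deterministic piecewise constant parameters are allowed, as in \cite[Section 2.3]{U}. Then Theorems \ref{main} and \ref{util} hold with $\Lambda^+=\max\{\Lambda,0\}$ in place of $\Lambda$, and with $Q^*$ using a constant $\eta^\mu$.

Indeed, $\Lambda^+$ is the distance from $0$ to the interval $[\int f^3n[\eta^\mu_-],\int f^3n[\eta^\mu_+]]$. For the upper bound and for \eqref{ratio}, apply Theorem \ref{main} to the one-point box $(\theta,\eta,k,\eta^\sigma_+)$, where $\eta$ satisfies $|\int f^3n[\eta]|=\Lambda^+$. For the lower bound, keep the deterministic function $n[\eta^\mu]$ in \eqref{mlow} and choose the sign separately for each prior. This replaces $\Lambda$ by $|\int f^3n[\eta^\mu]|\ge\Lambda^+$. The errors remain uniform, because the functions $n[\eta^\mu]$ are uniformly bounded and uniformly Lipschitz.
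\end{remark}

\begin{remark}\label{corr}
Suppose that $W^S$ is correlated with $W^\mu$ and $W^\sigma$, the latter two remaining independent. Lemma \ref{tailI} does not involve $W^S$, so it still holds. We also have $\E[e^{L^\pi_T-L^*_T}]\le1$, and $\E[e^{\delta M_T-\delta^2I_T}]\le1$ for every real $\delta$. For fixed $\eps$, Markov's inequality therefore makes the events
\[
\{L^\pi_T-L^*_T>\eps x\},\quad\{L^*_T>x,\ I_T\le(1-\eps)x\},\quad\{L^*_T\le x,\ I_T\ge(1+\eps)x\}
\]
exponentially unlikely in $x$, uniformly in $\pi$ and $Q$. Thus the leading term $-Kx^{2/3}$ and parts 1--3 of Corollary \ref{horizon} are unchanged. We make no claim about the second term in this case.
\end{remark}

\section{Conclusion}

In the robust OU--GARCH market, the utilities with finite value extend well beyond the logarithm but include no positive power. The boundary lies at $\exp\{K(\log x)^{2/3}-B(\log x)^{1/3}\}$, and above it the Kelly portfolio already has infinite expected utility under every prior. The constant $K$ depends on the uncertainty set only through $\theta^\mu_+$ and $\theta^\sigma_+\eta^\sigma_+$. The initial drift and the uncertainty about its long-run level enter through $B$, whose sign decides finiteness at the critical horizon. Without uncertainty, Theorem \ref{util}(c) gives a criterion with no gap. With uncertainty, the borderline case $\beta(U)=-B$ remains open.

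\end{document}
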